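\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\vDelta}{\boldsymbol{\Delta}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{Round Complexity of Distributed Variable Selection\\ in Tobit Models with Arbitrary Designs}
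\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed estimators for the sparse Tobit model are known to attain the centralized rate in a few rounds when the machines hold identically distributed data and the uncensored records form a well-conditioned design. We determine the number of rounds needed without these conditions. Each of $M$ machines holds $n$ records with its own arbitrary distribution of finite-precision covariates. The noise is Gaussian with known variance, and the coefficient vector is $s$-sparse in dimension $d$. A machine sends $B\ge 2B_0$ bits per round, where $B_0$ is $d^2$ times a polylogarithmic factor. Errors refer to a truncated squared prediction loss, up to logarithmic factors. For prediction, one round and polynomial time give error $d/(nM)$ from the uncensored records alone. For variable selection, a $Q$-round protocol based on exhaustive search attains the centralized error $s/(nM)$ with at most $Qs$ variables if $n\le(B/B_0)^Q$. No protocol does so if $n\ge(BB_0)^Q$, provided that $s>\log_2n$ and that $M$ and $d/s$ exceed a polylogarithmic threshold. In this range, and for $B\ge B_0^2$, selection therefore takes $\Theta(1+\log n/\log B)$ rounds, whereas one round suffices without censoring.
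\end{abstract}

\section{Introduction}\label{sec:intro}

Assays report a concentration only when it exceeds a detection limit, and the Tobit model \citep{tobin} is the standard regression model for such responses. In studies of HIV viral load, for instance, one wants to select a few relevant variables from many candidates, using records kept at different sites. Censoring is more than a loss of sample size in this task. A variable that pushes the response far below the limit may be absent from every uncensored record. The evidence for it then consists entirely of censored records, and it may be scattered over sites that serve different populations.

Most of the theory of high-dimensional censored regression excludes this situation. The estimators of \cite{muller} and \cite{jacobson} are analyzed under eigenvalue or compatibility conditions that take the censoring into account. Work on truncated regression assumes that the probability of detection is bounded below \citep{dgtz,drz}. An exception is \cite{jalal}, who show that the conditional distribution of a Tobit response can be learned from pooled data with no condition on the covariates.

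Distributed sparse regression has been approached by averaging debiased estimators \citep{lee} and by iterating on a surrogate likelihood \citep{wang,jordan}. Our starting point is the paper of \cite{yang}, who combine the second approach with iterative hard thresholding (IHT) for the Tobit model. With $N=nM$ records, they obtain the centralized rate after about $\log N/\log n$ rounds. Their analysis assumes identically distributed sub-Gaussian covariates, a bounded signal, a sparse eigenvalue condition on the uncensored records, a good initial value, and $n\gg s^2\log d$. It leaves open whether repeated communication is a feature of the algorithm or of the problem. In the linear model, one message containing $\sum\vx_i\vx_i'$ and $\sum y_i\vx_i$ reproduces best subset selection for every design and every division of the data. We ask what replaces this fact under censoring.

We answer the question for arbitrary finite-precision designs, known noise variance, and messages of $B$ bits, where $B$ is at least $d^2$ times a polylogarithmic factor. Prediction at the rate $d/N$ needs one round and makes no use of the censored records. Selecting about $s$ variables that predict at the rate $s/N$ needs about $\log n/\log B$ rounds, and this many suffice if computation is unrestricted. The lower bound covers all randomized protocols, provided that $s>\log_2n$ and that $M$ and $d/s$ are at least polylogarithmic. It persists if nearly $\min(sM,d)$ variables may be selected and an oracle then fits the best nonlinear predictor on them. It also applies to the prediction error of every estimate of the coefficient vector, sparse or not. The obstruction requires censoring, selection and differences between machines together: if any one of them is removed, at most three rounds are enough.

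To our knowledge, these are the first lower bounds on rounds for censored regression. \cite{braverman} bound the total number of bits in sparse regression, and \cite{acharya} separate interactive from noninteractive protocols with short messages. The multi-round bounds of \cite{arjevani} restrict the form of the algorithm. Closer to our work are the tradeoffs between rounds and communication for half-planes and low-dimensional linear programs \citep{kane,akz}, and for maximum coverage \citep{ak}. Our bound for coefficient estimates is a statistical counterpart of the former. The bound for selection has to involve many machines, because $sM$ variables can always be selected in two rounds. It uses the connection between sparse conjunctions and set cover \citep{haussler} and the method of round elimination \citep{miltersen,alon}.

Section \ref{sec:model} describes the model and two protocols. Section \ref{sec:rates} states the upper and lower bounds, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

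\section{The Tobit model and distributed protocols}\label{sec:model}

Machine $m\in\{1,\dots,M\}$ holds $n$ records $(\vx_i,y_i)$, where $\vx_i\in\mathbb R^d$ has an unknown distribution $\nu_m$ and
\[
y_i=\max\{\mu(\vx_i)+\epsilon_i,\,0\},\qquad \mu(\vx)=\vx'\vbeta^*.
\]
An intercept may be included as a constant covariate. We take $n$ even and $d\ge2$, and we write $N=nM$, $\bar\nu=M^{-1}\sum_m\nu_m$ and $a_+=\max(a,0)$. A record is \emph{detected} if $y_i>0$.

The conditional median of the response is $\mu(\vx)_+$. We measure the error of a predictor $f$, and of a set $S$ of variables, by
\[
\cR(f)=\int\min\bigl\{1,(f(\vx)-\mu(\vx)_+)^2\bigr\}\,d\bar\nu(\vx),\qquad
\cR(S)=\inf\{\cR(f): f\text{ depends only on }\vx_S\}.
\]
The truncation prevents covariate values that are never sampled from dominating the error. Without conditions on the design, $\vbeta^*$ need not be identifiable. Variable selection therefore means finding a small set $S$ with small $\cR(S)$.

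In each round of a \emph{$(Q,B)$-protocol}, the machines simultaneously send at most $B$ bits each to a server, which may then broadcast anything it knows. After $Q\ge1$ rounds the server produces the output. Public and private randomness are allowed, and computation is unrestricted unless stated otherwise. Below, $R$ bounds the norms of the covariates and of $\vbeta^*$ (Assumption 2), $L=\log R$, and the noise variance is one.

\subsection{One-round prediction for the Tobit model}

The Tobit score is nonlinear in $\vbeta$, but the model also has estimating equations that are linear. This goes back to \cite{amemiya}, and the equation we use is an instance of weighted score matching \citep{hyvarinen,yu}. Let $\omega(y)=\min(y,1)^2$ and $\omega'(y)=2yI_{0<y<1}$. Let $w_i$ and $z_i$ be unbiased random roundings of $\omega(y_i)$ and $y_i\omega(y_i)-\omega'(y_i)$ to adjacent multiples of $R^{-6}$. Both vanish on censored records, and
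\begin{equation}\label{eq:stein}
E\{z_i-w_i\vx_i'\vbeta^*\mid\vx_i,\ y_i>0\}=0 .
\end{equation}

Solving the sample version of \eqref{eq:stein} is not enough. The solution may predict large responses in regions where all records are censored, and these regions may carry most of the mass. We therefore predict with a lower confidence bound. A confidence ellipsoid for $\vbeta^*$ would cost an additional factor $d$ in the error, so we construct pointwise intervals. This requires removing the bias caused by the dependence between $w_i$ and $z_i$, which we do by iterating over disjoint batches.

The batches must have similar Gram matrices. To arrange this we delete records of high leverage, as in the outlier removal of \cite{dunagan}. For a set $\cD$ of records put
\[
V(\cD)=R^{-2}I+\sum_{i\in\cD}\vx_i\vx_i'.
\]
Call $\cC$ \emph{$\kappa$-flat} if $\vx_i'V(\cC)^{-1}\vx_i\le\kappa$ for all $i\in\cC$. Every $\cD$ has a largest $\kappa$-flat subset, denoted by $\core_\kappa(\cD)$. It is found by deleting violating records one at a time, and it increases with $\cD$ (Lemma \ref{lem:core}). Hence the pooled core contains all local cores, and the server only needs to inspect the few records outside them.

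The tuning constants are $A=4\sqrt L$, $\alpha=1/(32A^2)$, $T=\lceil40L/\alpha\rceil$, the least odd integer $J\ge8L$, $p=JT$, $\kappa=\alpha/(8p)$, and $\Lambda^2=CL^5$ for a large universal constant $C$.

\begin{algorithm}[ht]
\caption{One-round Tobit prediction}\label{alg:one}
\begin{algorithmic}[1]
\State Each machine discards its censored records, gives each detected record an independent uniform label $(j,t)\in\{1,\dots,J\}\times\{1,\dots,T\}$, and computes its local core.
\State For each label it sends the sums of $\vx_i\vx_i'$, $w_i\vx_i\vx_i'$ and $z_i\vx_i$ over its local core. For each other detected record it sends $(\vx_i,w_i,z_i)$ and the label.
\State The server finds the core $\cC$ of all detected records. With $\cC_{jt}$ the part of $\cC$ labeled $(j,t)$, it forms
\[
V=V(\cC),\qquad H_{jt}=p^{-1}R^{-2}I+\sum_{i\in\cC_{jt}}w_i\vx_i\vx_i',\qquad \vb_{jt}=\sum_{i\in\cC_{jt}}z_i\vx_i.
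\]
\State For each $j$, starting from $\vbeta^{j,0}=\mathbf 0$, it computes
\[
\vbeta^{j,t}=\vbeta^{j,t-1}+\tfrac p2V^{-1}(\vb_{jt}-H_{jt}\vbeta^{j,t-1}),\qquad t=1,\dots,T.
\]
\State \Return $g(\vx)=\operatorname{median}_j(\vx'\vbeta^{j,T})-\Lambda(\vx'V^{-1}\vx)^{1/2}$ and the predictor $g_+$.
\end{algorithmic}
\end{algorithm}

\subsection{Multi-round variable selection for the Tobit model}

Each machine now splits its records into two halves. From the first halves the server obtains, in one round, the function $g$ and the quadratic loss
\[
\cL(\vbeta)=\sum_{i\text{ in the first halves}}\bigl\{\tfrac12w_i(\vx_i'\vbeta)^2-z_i\vx_i'\vbeta\bigr\}.
\]
Let $\Theta$ be the set of $s$-sparse vectors of norm at most $R$ whose entries are multiples of $R^{-4}$. With $\Lambda_0=CsL^3$, define
\[
\cV=\{\vbeta\in\Theta:\cL(\vbeta)\le\min\nolimits_\Theta\cL+\Lambda_0\},\qquad \cU=\{\vx:g(\vx)<-1\}.
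\]
Every vector in $\cV$ predicts well where detection is likely, but it may predict positive responses elsewhere. The region $\cU$ contains almost all points at which this can happen, and few records in $\cU$ have a positive median.

The remaining rounds choose a few members of $\cV$ that together account for the records in $\cU$. We sample the records not yet accounted for, fit the sample, and repeat. Such sampling is familiar from linear programming, distributed learning and set cover \citep{clarkson,balcan,harpeled}. The last step uses the squared error of the predicted detection probabilities on a region $\cA$,
\[
F_\cA(\vbeta)=\sum_{i\text{ in the second halves},\ \vx_i\in\cA}\{I_{y_i>0}-\Phi(\vx_i'\vbeta)\}^2,
\]
where $\Phi$ is the standard normal distribution function. Let $h\asymp B/(dL)$ be the number of pairs $(\vx_i,I_{y_i>0})$ that fit into $B/2$ bits.

\begin{algorithm}[ht]
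\caption{Multi-round variable selection}\label{alg:multi}
\begin{algorithmic}[1]
\State Declare all records in the second halves active. In round 1 the machines also send the first-half summaries that determine $\cU$ and $\cV$.
\For{$q=1,\dots,Q$}
\State Each machine sends $(\vx_i,I_{y_i>0})$ for $h$ active records sampled without replacement, or for all active records if there are at most $h$.
\If{$q<Q$}
\State The server chooses $\vbeta_q\in\cV$ to minimize the number of records just received that lie in $\cU\cap\{\vx'\vbeta_q>0\}$. It broadcasts $g$ and $\vbeta_q$.
\State Records outside $\cU\cap\{\vx'\vbeta_q>0\}$ become inactive.
\EndIf
\EndFor
\State Let $\cA=\cU\cap\{\vx'\vbeta_q>0\text{ for all }q<Q\}$. The server chooses $\vbeta_Q\in\cV$ to minimize $F_\cA$, computed from the records received in round $Q$.
\State \Return $\hat f(\vx)=(\min_{q\le Q}\vx'\vbeta_q)_+$ and the union $\hat S$ of the supports of the $\vbeta_q$.
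\end{algorithmic}
\end{algorithm}

\section{Statistical rates and round complexity}\label{sec:rates}

The letters $c$ and $C$ denote positive universal constants that may change from line to line. The constants $C_0,C_1,\dots$ are universal and fixed. We use the following assumptions.

\begin{itemize}
\item \textbf{Assumption 1 (Known noise level)}: The records are independent, and $\epsilon_i\sim\mathcal N(0,1)$ is independent of $\vx_i$.
\item \textbf{Assumption 2 (Finite precision)}: For a known integer $R\ge10dN$, each $\nu_m$ is supported on $\{\vx\in\mathbb Z^d:\|\vx\|_2\le R\}$, and $\|\vbeta^*\|_2\le R$.
\item \textbf{Assumption 3 (Sparsity)}: $\|\vbeta^*\|_0\le s$ for a known $s\le d$.
\item \textbf{Assumption 4 (Range of the lower bound)}: $s>\log_2n$ and $\min(M,d/s)\ge C_2L^3$ for a sufficiently large $C_2$.
\end{itemize}

\begin{remark}
Covariates recorded to finitely many digits become integers after a change of units, and $R$ enters the bounds only through $L=\log R$. There is no condition on eigenvalues, on the censoring rate, or on the similarity of the machines. The centralized benchmark is $s/N$: a design that is uniform on $s\le N$ unit vectors leaves $s$ means to be estimated from about $N/s$ observations each.
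\end{remark}

Let $B_0=C_0d^2L^6$, with $C_0$ sufficiently large. The first theorem determines the prediction error attainable in one round, up to logarithmic factors.

\begin{theorem}\label{thm:one}
(One-round prediction)
\begin{enumerate}
\item[(i)] Under Assumptions 1 and 2, Algorithm \ref{alg:one} sends at most $B_0/2$ bits per machine, runs in time polynomial in $(N,d,L)$, and satisfies $\cR(g_+)\le CdL^5/N$ with probability at least $3/4$.
\item[(ii)] Suppose that $M\ge2$, $n\ge dB$ and $\log_2B+17\le s\le d/4$. For every $(1,B)$-protocol that returns a predictor $\hat f$, there is a model satisfying Assumptions 1--3 in which $\cR(\hat f)\ge cd/N$ with probability at least $9/10$.
\end{enumerate}
\end{theorem}

Thus, in the minimax sense, the censored records contribute at most a polylogarithmic factor to prediction without sparsity. In the range of part (ii), sparsity cannot be exploited in one round. The next theorem shows that further rounds recover the centralized rate.

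\begin{theorem}\label{thm:upper}
(Multi-round selection) Under Assumptions 1--3, let $B\ge2B_0$ and
\[
Q=\left\lceil\frac{\log n}{\log(B/B_0)}\right\rceil .
\]
Then Algorithm \ref{alg:multi} is a $(Q,B)$-protocol, $|\hat S|\le Qs$, and with probability at least $3/4$,
\[
\cR(\hat S)\le\cR(\hat f)\le C_3\frac{QsL^3}{N}.
\]
\end{theorem}

The minimizations over $\Theta$ and $\cV$ are exhaustive searches, as in centralized best subset selection. Our main result is that no use of computation or encoding gives a substantially smaller number of rounds.

\begin{theorem}\label{thm:lower}
(Lower bound on rounds) Let Assumption 4 hold, put $\Gamma=C_1dL^2B$ with $C_1=2\cdot10^6$, and suppose that $\Gamma^Q\le n$.
\begin{enumerate}
\item[(i)] For every $(Q,B)$-protocol that returns a set $\hat S$, there is a model satisfying Assumptions 1--3 in which, with probability at least $9/10$,
\[
|\hat S|>\frac{c\min(sM,d)}{L^2}\qquad\text{or}\qquad\cR(\hat S)\ge\frac1{M\Gamma^Q}.
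\]
\item[(ii)] For every $(Q,B)$-protocol that returns a vector $\hat\vbeta\in\mathbb R^d$, there is such a model in which the predictor $(\vx'\hat\vbeta)_+$ has error at least $1/(M\Gamma^Q)$ with probability at least $9/10$.
\end{enumerate}
\end{theorem}

The error bound depends on $n$ only through $L$, so more local data cannot make up for a missing round. In the models constructed in the proof, every matrix $\int\vx\vx'\,d\nu_m$ has smallest eigenvalue at least $1/8$, and the detection probability on every machine is at least $1/4$. These models fall outside the assumptions of \cite{yang}: the machines differ, the signal is not bounded by a constant, and the Gram matrix of the detected records is nearly singular.

Let $Q^*$ be the least $Q$ for which some $(Q,B)$-protocol has the following guarantee. In every model satisfying Assumptions 1--3, with probability at least $3/4$, it returns a predictor that uses at most $2sL$ variables and has error at most $2C_3sL^4/N$.

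\begin{corollary}\label{cor:rounds}
(Round complexity) Under Assumption 4, for $B\ge2B_0$,
\[
\frac{\log n}{\log(BB_0)}<Q^*\le\left\lceil\frac{\log n}{\log(B/B_0)}\right\rceil .
\]
\end{corollary}

If $B\ge B_0^2$, this gives $Q^*\asymp1+\log n/\log B$. If $\log n/\log B$ tends to a noninteger $a$ and $\log B_0=o(\log B)$, then eventually $Q^*=\lceil a\rceil$ exactly. Without censoring, the same guarantee is met in one round by minimizing the pooled residual sum of squares over $\Theta$.

The last theorem describes two other ways in which the need for interaction disappears.

\begin{theorem}\label{thm:few}
(Larger models and identical machines) Under Assumptions 1--3, let $B\ge2B_0$.
\begin{enumerate}
\item[(i)] A $(2,B)$-protocol returns a predictor that uses at most $sM$ variables and has error at most $CsL^3/n$ with probability at least $3/4$.
\item[(ii)] If $\nu_1=\dots=\nu_M$, a $(3,B)$-protocol returns a predictor that uses at most $2s$ variables and has error at most $CsL^3/N$ with probability at least $3/4$.
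\end{enumerate}
\end{theorem}

For large $n$, Theorems \ref{thm:one}(i) and \ref{thm:few}(i) give errors below $1/(M\Gamma^Q)$ with $d$ and $sM$ variables, respectively. For $Q\ge2$, the model size in Theorem \ref{thm:lower}(i) is therefore optimal up to a factor of order $L^2$.

\section{Conclusion}\label{sec:conclusion}

With arbitrary designs and known noise variance, censoring separates distributed prediction from distributed variable selection. The detected records act like linear equations and can be summarized once. The censored records act like covering constraints, and a machine cannot know in advance which of its constraints will matter. In the range of Corollary \ref{cor:rounds}, each round reduces the number of unresolved constraints by a factor of about $B$, and no protocol can do substantially better.

Several questions remain open. Our upper bounds assume a known noise variance, use messages of at least $d^2$ bits, and transmit some individual records. Algorithm \ref{alg:multi} returns a minimum of $Q$ sparse linear functions, and we do not know whether a single coefficient vector can be found in the number of rounds given by Theorem \ref{thm:lower}(ii). Finally, for nonlinear predictors that may use all $d$ variables, we have shown only that the rate $s/N$ requires more than one round and at most the number in Theorem \ref{thm:upper}.

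\appendix
\section*{Appendix: Proofs}

We begin with Theorem \ref{thm:lower} and then treat the other results. The technical lemmas are collected at the end. The following notation and facts are used throughout.

\begin{itemize}
\item We write $\mu_i=\mu(\vx_i)$ and $\xi_i=z_i-w_i\mu_i$. Before rounding, $\xi_i$ equals $\xi_i^\circ=\omega(y_i)\epsilon_i-\omega'(y_i)$, and $|\xi_i-\xi_i^\circ|\le1$.
\item Since $A=4\sqrt L$, we have $\Pr(\max_i|\epsilon_i|\ge A)\le NR^{-8}$.
\item In the lower bounds, coordinates are numbered $0,\dots,d-1$, with unit vectors $\ve_j$. A message of at most $B$ bits has entropy at most $2B$ nats.
\item If $X$ is binomial or hypergeometric, then $\Pr(X\le EX/2)\le e^{-EX/8}$, and $\Pr(X\ge2a)\le e^{-a/3}$ for $a\ge EX$ \citep{hoeffding}.
\item Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\kappa$, with $EX=aI$. Then $\frac a2I\preceq X\preceq2aI$ with probability at least $1-2de^{-a/(8\kappa)}$ \citep[Theorem 1.1]{tropp}.
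\end{itemize}

\subsection*{Proof of Theorem \ref{thm:lower}}

\emph{Parameters.} Let $D=\lfloor d/s\rfloor$, let $\ell$ be the least integer with $2^\ell\ge10^4Q^2DB$, and put $k=Q\ell+1$. Since $Q\le\log_2n\le2L$,
\begin{equation}\label{eq:size}
8s2^k\le16(8\cdot10^4L^2dB)^Q\le\Gamma^Q\le n.
\end{equation}
In particular $k\le s-1$ and $k\le2L$. Define
\[
r=\lfloor(s-1)/k\rfloor\ge s/(2k),\qquad M'=\min\{M-1,\lfloor D/(100k)\rfloor\}.
\]
By Assumption 4,
\begin{equation}\label{eq:Mprime}
M'\ge64k^2,\qquad rM'/4\ge c\min(sM,d)/L^2 .
\end{equation}

\emph{Planted trees.} A \emph{planted family of depth $k$} consists of $M'$ labeled binary trees, generated as follows. Draw $\tau_1,\dots,\tau_k$ uniformly from $\{1,\dots,D\}$ and paths $u^1,\dots,u^{M'}$ uniformly from $\{0,1\}^k$, all independently. Tree $m$ has a label $a_m(v)\in\{1,\dots,D\}$ for each nonempty binary string $v$ of length at most $k$. On the prefixes of $u^m$ we set $a_m(u^m_{\le i})=\tau_i$. All other labels are independent and uniform. A single tree thus has independent uniform labels and is independent of its path.

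Associate with the family $kD$ variables $(i,j)$, where $i\le k$ and $j\le D$. Call $(1,\tau_1),\dots,(k,\tau_k)$ the \emph{true variables}. For a leaf $v$, let $v^{[i]}$ be the prefix $v_{\le i}$ with its last bit flipped, and define
\[
E_m(v)=\{(i,a_m(v^{[i]})):i\le k\}\cup\{(k,a_m(v))\}.
\]
Every $E_m(v)$ contains a true variable. If $v=u^m$, it contains $(k,\tau_k)$. Otherwise $v^{[i]}=u^m_{\le i}$ at the first position $i$ where the two strings differ, and it contains $(i,\tau_i)$.

\emph{The Tobit model.} Draw $r$ independent planted families on disjoint sets of coordinates among $1,\dots,d-1$. This is possible because $rkD\le d-1$. Set $\beta^*_0=A$, set $\beta^*_j=-2A$ for the $rk$ true variables, and let all other coefficients vanish. Each machine $m\le M'$ receives tree $m$ of every family. Its design assigns
\begin{itemize}
\item mass $1/4$ to $\ve_0$, where $\mu=A$;
\item mass $1/8$ to $-\sum_{j\ge1}\ve_j$, where $\mu=2Ark$;
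\item mass $1/8$, uniformly, to the points $d\ve_j-\ve_0$ with $j\ge1$, where $\mu\le-A$;
\item mass $1/2$, uniformly over the $r2^k$ leaves, to the points $\ve_0+\sum_{j\in E_m(v)}\ve_j$, where $\mu\le-A$.
\end{itemize}
The other machines use the same design with the last mass moved to $\ve_0$. Assumptions 1--3 hold, since $\|\vbeta^*\|_2\le8\sqrt{sL}\le R$. The eigenvalue bound stated after the theorem follows from the first and third items and $(dv_j-v_0)^2\ge d^2v_j^2/2-v_0^2$.

Replace all responses at points with $\mu\le-A$ by zero. This changes the data with probability at most $0.01$. After the change, each machine can generate its data from its own trees and private randomness, because the two positive values of $\mu$ are known constants. We work with the modified data.

\emph{Small sets miss some $E_m(v)$.} Say that $\hat S$ \emph{covers} a family if it meets all sets $E_m(v)$ of that family. We claim that, for any $(Q,B)$-protocol,
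\begin{equation}\label{eq:cover}
\Pr\{|\hat S|\le rM'/4\text{ and }\hat S\text{ covers all }r\text{ families}\}\le0.07 .
\end{equation}
Fix one family, and let $S'$ be the part of $\hat S$ among its variables. The other families and the machines $m>M'$ can be simulated with public randomness. Lemma \ref{lem:tree} then gives
\[
\Pr\{|S'|\le M'/2,\ (k,\tau_k)\in S'\}\le\frac{M'}{2D}+Q\sqrt{M'B2^{-\ell}}\le0.015 .
\]

The set $E_m(u^m)$ consists of $(k,\tau_k)$ and $k$ \emph{decoys}, one at each depth. The labels of the decoys are independent and uniform across depths and machines. Call a machine \emph{isolated} if it shares no decoy with another machine. A machine fails to be isolated with probability at most $kM'/D\le0.01$. By Markov's inequality, more than $M'/2$ machines are isolated with probability at least $0.98$. In that case a cover that omits $(k,\tau_k)$ has more than $M'/2$ elements. Therefore
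\[
\Pr\{|S'|\le M'/2\text{ and }\hat S\text{ covers this family}\}\le0.035.
\]
The event in \eqref{eq:cover} implies the last event for at least $r/2$ families. Markov's inequality proves \eqref{eq:cover}.

For the original data the bound in \eqref{eq:cover} becomes $0.08$. By averaging, it holds for some fixed realization of the families, which defines the required model. It remains to show that success in the theorem implies the event in \eqref{eq:cover}. By \eqref{eq:size}, every atom of $\bar\nu$ has mass at least $4/(M\Gamma^Q)$. Hence $\cR(f)<1/(M\Gamma^Q)$ implies
\begin{equation}\label{eq:atoms}
|f(\vx)-\mu(\vx)_+|<1/2\qquad\text{at every atom }\vx.
\end{equation}

\emph{Part (i).} If $\hat S$ misses some $E_m(v)$, any function of $\vx_{\hat S}$ takes the same value at $\ve_0$ and at $\ve_0+\sum_{j\in E_m(v)}\ve_j$. The medians at these points are $A$ and $0$, so \eqref{eq:atoms} fails. Thus $\cR(\hat S)<1/(M\Gamma^Q)$ implies that $\hat S$ covers all families. Part (i) follows from \eqref{eq:Mprime} and \eqref{eq:cover}.

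\emph{Part (ii).} Apply \eqref{eq:cover} to $\hat S=\{j\ge1:\hat\beta_j<-A/(4k)\}$. Suppose that $(\vx'\hat\vbeta)_+$ satisfies \eqref{eq:atoms}. The first three kinds of atoms give
\[
|\hat\beta_0-A|<\tfrac12,\qquad-\sum_{j\ge1}\hat\beta_j<2Ark+\tfrac12,\qquad\hat\beta_j<\frac{A+1}d\quad(j\ge1).
\]
It follows that $\sum_{j\ge1}(-\hat\beta_j)_+\le4Ark$, so $|\hat S|\le16rk^2\le rM'/4$. The last kind of atom gives $\sum_{j\in E_m(v)}\hat\beta_j<1-A<-A/2$. Since $|E_m(v)|\le2k$, the set $\hat S$ meets $E_m(v)$. The event in \eqref{eq:cover} therefore occurs. \qed

\subsection*{Proof of Theorem \ref{thm:one}}

\emph{Part (i).} By Lemma \ref{lem:core}, a machine sends at most $5dL/\kappa\le CdL^5$ individual records, and the server can compute the required sums over the pooled core. When all responses are at most $2R^2$, each transmitted number has $O(L)$ bits, so the message has $O(d^2L^6)$ bits. Otherwise the protocol may abort, which has probability at most $NR^{-8}$. All steps are polynomial-time linear algebra.

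We show that, with probability at least $0.95$,
\begin{equation}\label{eq:lcb}
\bar\nu\{g>\mu\}\le\frac CN,\qquad\int_{\mu>0}\min\{1,(g-\mu)^2\}\,d\bar\nu\le\frac{CdL^5}N .
\end{equation}
This proves (i), because $g_+$ has no error where $g\le\mu\le0$.

Let $\cF$ be generated by the covariates, the detection indicators and the labels. The core is $\cF$-measurable and independent of the labels. Put $\tilde\vx_i=V^{-1/2}\vx_i$, so that $\|\tilde\vx_i\|_2^2\le\kappa$ for $i\in\cC$. Consider the $\cF$-measurable event that $\mu_i\ge-A$ for all detected records and
\begin{equation}\label{eq:batch}
\frac1{2p}I\preceq\frac1{pR^2}V^{-1}+\sum_{i\in\cC_{jt}}\tilde\vx_i\tilde\vx_i'\preceq\frac2pI\qquad\text{for all }j,t.
\end{equation}
The middle matrix has mean $I/p$ over the labels, and its deterministic part can be split into summands of norm at most $\kappa$. The event therefore fails with probability at most $NR^{-8}+2dpe^{-1/\alpha}\le0.005$. We work on this event and condition on $\cF$.

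The pairs $(w_i,\xi_i)$ are then independent. By Lemma \ref{lem:moment}, they satisfy $E\xi_i=0$, $E\xi_i^2\le CL$ and $\bar w_i:=Ew_i\in[\alpha,1]$. Fix $j$ and let $\vDelta_t=V^{1/2}(\vbeta^{j,t}-\vbeta^*)$. The update can be written as
\[
\vDelta_t=(I-G_t)\vDelta_{t-1}-\frac{V^{-1/2}\vbeta^*}{2R^2}+\frac p2\sum_{i\in\cC_{jt}}\tilde\vx_i\{\xi_i-(w_i-\bar w_i)\tilde\vx_i'\vDelta_{t-1}\},
\]
where $G_t=\frac p2V^{-1/2}E(H_{jt})V^{-1/2}$. By \eqref{eq:batch}, $\frac\alpha4I\preceq G_t\preceq I$. The second term has norm at most $1/2$, since $V\succeq R^{-2}I$. Given $\vDelta_{t-1}$, the summands in the last term are independent and centered, because the batches are disjoint.

Let $c_t=\sup_{\|\vv\|_2=1}E(\vv'\vDelta_t)^2$. Using \eqref{eq:batch} and $E(\tilde\vx_i'\vDelta_{t-1})^2\le\kappa c_{t-1}$, we obtain
\begin{align*}
c_t&\le\Bigl\{\bigl(1-\tfrac\alpha4\bigr)\sqrt{c_{t-1}}+\tfrac12\Bigr\}^2+\frac{p^2}4\cdot\frac2p\,(CL+2\kappa c_{t-1})\\
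&\le\bigl(1-\tfrac\alpha4+p\kappa\bigr)c_{t-1}+\alpha^{-1}+CpL
\ \le\ \bigl(1-\tfrac\alpha8\bigr)c_{t-1}+CpL .
\end{align*}
Since $c_0\le1+NR^4\le e^{5L}$ and $\alpha T/8\ge5L$, we have $c_T\le1+CpL/\alpha\le\Lambda^2/4$.

For fixed $\vx$, write $W(\vx)=\Lambda(\vx'V^{-1}\vx)^{1/2}$. Chebyshev's inequality shows that $|\vx'\vbeta^{j,T}-\mu(\vx)|>W(\vx)$ with probability at most $1/4$. The $J$ runs are conditionally independent, so their median has such an error with probability at most $e^{-J/8}\le1/N$. By Fubini's theorem and Markov's inequality, with probability at least $0.98$,
\begin{equation}\label{eq:sandwich}
\mu-2W\le g\le\mu\qquad\text{outside a set of $\bar\nu$-measure at most }50/N .
\end{equation}

It remains to bound the width, and we now drop the conditioning. Let $\cD$ be the set of detected records and $V_{-i}=V(\core_\kappa(\cD\setminus\{i\}))$. Then $V_{-i}\preceq V$, and $V_{-i}$ is independent of record $i$. A record with $\mu_i>0$ is detected with probability at least $1/2$. Hence, by Lemma \ref{lem:core}(c),
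\[
N\,E\int_{\mu>0}\min(1,W^2)\,d\bar\nu\le2E\sum_{i\in\cD}\min\{1,\Lambda^2\vx_i'V_{-i}^{-1}\vx_i\}\le CdL^5 .
\]
Markov's inequality at level $0.02$, together with \eqref{eq:sandwich}, gives \eqref{eq:lcb}.

\emph{Part (ii).} Let $\ell=\lceil\log_2(10^4B)\rceil\le s-2$. Besides coordinate $0$, use coordinates $(i,0)$ and $(i,1)$ for $i\le\ell$, and a set $\mathcal J$ of $d-2\ell-1\ge d/2$ further coordinates. Draw $u\in\{0,1\}^\ell$ and a table $a:\{0,1\}^\ell\to\mathcal J$ uniformly and independently. Let $\beta_0^*=A$, and give the coefficient $-2A$ to the coordinates $(i,u_i)$ and $a(u)$. All other coefficients vanish. At the point
\[
\vx(v,j)=\ve_0+\sum_{i\le\ell}\ve_{(i,1-v_i)}+\ve_j,\qquad j\in\mathcal J,
\]
we have $\mu=A$ if $v=u$ and $j\ne a(u)$, and $\mu\le-A$ otherwise. Let $\nu_1$ give mass $1/(100n)$ to each $\vx(u,j)$ and the remaining mass to $\mathbf 0$. Let $\nu_2$ be uniform on the points $\vx(v,a(v))$. The other designs are concentrated at $\mathbf 0$.

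With probability at least $0.98$, machine 2 detects nothing and machine 1 does not draw $\vx(u,a(u))$. At a cost of $0.02$ in total variation, we may thus assume that the data of machine 2 are generated from $a$ alone and all other data from $u$ alone. Fix the public randomness, and let $\Pi$ be the message of machine 2. The entries of the table are independent, so
\[
I(\Pi;a(u)\mid u)=2^{-\ell}\sum_vI(\Pi;a(v))\le2B2^{-\ell}.
\]
By Pinsker's inequality, at a further cost of $0.01$, we may assume that $a(u)$ is independent of $(u,\hat f)$.

Let $\mathcal K=\{j\in\mathcal J:\hat f(\vx(u,j))<1/2\}$. In the original experiment, the probability that $a(u)\in\mathcal K$ and $|\mathcal K|\le|\mathcal J|/20$ is at most $0.08$. If $a(u)\notin\mathcal K$, then $\cR(\hat f)\ge2^{-\ell}/(4M)\ge cd/N$, because $n\ge dB$. If $|\mathcal K|>|\mathcal J|/20$, then $\cR(\hat f)\ge(d/40-1)/(100N)\ge cd/N$, because $d\ge68$. Averaging over $(u,a)$ gives a fixed model. \qed

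\subsection*{Proof of Theorem \ref{thm:upper}}

We have $Q\le2L$ and $\log|\Theta|\le6sL$. The first-half summaries fit into $B_0/2$ bits. Rounding $\vbeta^*$ toward zero to an element of $\Theta$ changes $\mu$ by at most $R^{-2}$ on the supports of the designs. It changes the distribution of the data by at most $0.01$ in total variation, and $\sqrt{\cR(f)}$ by at most $R^{-2}$. We may therefore assume that $\vbeta^*\in\Theta$.

\emph{The first halves.} Define
\[
\rho(\vbeta)=\int_{\mu\ge-1}\min\{1,(\vx'\vbeta-\mu(\vx))^2\}\,d\bar\nu .
\]
Rounding $w_i$ and $z_i$ changes $\cL$ by at most $1/2$ on $\Theta$. Without rounding, $\cL(\vbeta)-\cL(\vbeta^*)=\sum_iZ_i$, where
\[
Z_i=\tfrac12\omega(y_i)t_i^2-\xi_i^\circ t_i,\qquad t_i=\vx_i'(\vbeta-\vbeta^*).
\]
Lemma \ref{lem:exp} and independence give $E\exp(-\eta\sum_iZ_i)\le\exp\{1-c\eta N\rho(\vbeta)\}$, with $\eta\asymp L^{-2}$. By Markov's inequality and a union bound, with probability at least $0.99$,
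\[
\cL(\vbeta)-\cL(\vbeta^*)\ge cN\rho(\vbeta)-\Lambda_0\qquad\text{for all }\vbeta\in\Theta .
\]
On this event,
\begin{equation}\label{eq:version}
\vbeta^*\in\cV,\qquad\max_{\vbeta\in\cV}\rho(\vbeta)\le CsL^3/N .
\end{equation}

Condition on the first halves and their summaries, and suppose that \eqref{eq:lcb} and \eqref{eq:version} hold. By \eqref{eq:lcb},
\begin{equation}\label{eq:U}
\bar\nu(\{\mu<-1\}\setminus\cU)\le C/N,\qquad\bar\nu(\cU\cap\{\mu>0\})\le CdL^5/N .
\end{equation}
Let $n_0=C_4dL^5$ with $C_4$ large. By Markov's inequality, with probability at least $0.99$, at most $n_0/2$ second-half records lie in $\cU\cap\{\mu>0\}$. We choose $C_0$ so large that $n_0/h\le B_0/B\le1/2$.

\emph{The active sets shrink.} Let $q<Q$. Since $\vbeta^*$ competes in the choice of $\vbeta_q$, at most $n_0/2$ records received in round $q$ lie in $\cU\cap\{\vx'\vbeta_q>0\}$.

Consider a machine with more than $h$ active records. Fix $\vbeta\in\Theta$ such that $\cU\cap\{\vx'\vbeta>0\}$ contains a fraction larger than $n_0/h$ of them. Its sample then contains more than $n_0/2$ records from this region, except with probability $e^{-n_0/8}$. Take a union bound over $\vbeta$, the machines and the rounds. With probability at least $0.99$, every active set larger than $h$ shrinks by a factor of at least $h/n_0$ in each round $q<Q$.

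Since $n\le(B/B_0)^Q\le(h/n_0)^Q$, every machine has at most $h$ active records at the start of round $Q$. All second-half records in $\cA$ are active, so the server evaluates $F_\cA$ exactly.

\emph{The error.} We have $F_\cA(\vbeta_Q)\le F_\cA(\vbeta^*)$. Apply Lemma \ref{lem:brier} with a union bound over $(\vbeta_1,\dots,\vbeta_Q)\in\Theta^Q$. With probability at least $0.99$,
\begin{equation}\label{eq:fp}
\bar\nu(\cA\cap\{\mu<-1\}\cap\{\vx'\vbeta_Q>0\})\le CQsL/N .
\end{equation}
On $\{\mu\ge-1\}$ we use $|\hat f-\mu_+|\le\max_q|\vx'\vbeta_q-\mu|$. By \eqref{eq:version}, this region contributes at most $\sum_q\rho(\vbeta_q)\le CQsL^3/N$. On $\{\mu<-1\}$ there is an error only if $\vx'\vbeta_q>0$ for all $q$. Such a point lies outside $\cU$ or in the set in \eqref{eq:fp}, so this region contributes at most $CQsL/N$ by \eqref{eq:U} and \eqref{eq:fp}. The failure probabilities sum to less than $1/4$. \qed

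\subsection*{Proof of Corollary \ref{cor:rounds}}

The upper bound is Theorem \ref{thm:upper}, in which $Q\le2L$. For the lower bound, suppose that $Q\ge1$ and $(BB_0)^Q\le n$. For large $C_0$ we have $\Gamma^Q\le n$ and
\[
\frac1{M\Gamma^Q}\ge\frac1N\Bigl(\frac{B_0}{C_1dL^2}\Bigr)^Q\ge\frac{C_0dL^4}{C_1N}>\frac{2C_3sL^4}N .
\]
Here we used that $C_3$ does not depend on $C_0$. Assumption 4 gives $2sL\le c\min(sM,d)/L^2$. Theorem \ref{thm:lower}(i), applied to the set of variables used by the predictor, shows that $Q^*>Q$. \qed

\subsection*{Proof of Theorem \ref{thm:few}}

In both protocols, the first round produces $\cU$ and $\cV$, which the server broadcasts. We use the reduction to $\vbeta^*\in\Theta$ and the events \eqref{eq:version} and \eqref{eq:U} from the proof of Theorem \ref{thm:upper}.

(i) In round 2, machine $m$ sends a vector $\vbeta_m\in\cV$ that minimizes $F_{\mathbb R^d}$ computed on its own second half. The server returns $(\min_m\vx'\vbeta_m)_+$. By Lemma \ref{lem:brier} and a union bound, with probability at least $0.99$,
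\[
\nu_m\{\mu<-1,\ \vx'\vbeta_m>0\}\le CsL/n\qquad\text{for all }m.
\]
The region $\{\mu<-1\}$ thus contributes at most $CsL/n$ to the error. Its complement contributes at most $\sum_m\rho(\vbeta_m)\le CMsL^3/N$.

(ii) In round 2, machine 1 sends a vector $\vbeta_1\in\cV$ that minimizes the number of its second-half records in $\cA=\cU\cap\{\vx'\vbeta_1>0\}$. As before, this number is at most $n_0/2$ with probability at least $0.99$. The binomial lower tail bound and a union bound over $\Theta$ then give $\frac n2\bar\nu(\cA)\le n_0$, except with probability $0.01$.

The other second halves are independent of $\vbeta_1$ and have the same covariate distribution. Except with probability $Me^{-n_0/3}\le0.01$, each has at most $2n_0\le h$ records in $\cA$. In round 3 all second-half records in $\cA$ are sent, and the server chooses $\vbeta_2\in\cV$ to minimize $F_\cA$. The last step in the proof of Theorem \ref{thm:upper} applies to $(\min\{\vx'\vbeta_1,\vx'\vbeta_2\})_+$. \qed

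\subsection*{Technical Lemmas}

\begin{lem}\label{lem:tree}
Suppose that $M'$ machines hold the trees of a planted family of depth $k=Q\ell+1$. If a $(Q,B)$-protocol returns a list of at most $K$ labels, then the list contains $\tau_k$ with probability at most $K/D+Q\sqrt{M'B2^{-\ell}}$.
\end{lem}

\noindent\textbf{Proof.}
With no rounds, the list is independent of $\tau_k$ and the probability is at most $K/D$. It therefore suffices to remove one round and $\ell$ levels at a cost of $\sqrt{M'B2^{-\ell}}$. By averaging, fix the public randomness and that of the server.

Let $Y_m$ consist of the labels in the first $\ell$ levels of tree $m$. For $v\in\{0,1\}^\ell$, let $X_{m,v}$ consist of the labels strictly below $v$. Put $v_m=u^m_{\le\ell}$, $X_m=X_{m,v_m}$ and $Y=(Y_m,v_m)_{m\le M'}$. Then $X=(X_1,\dots,X_{M'})$ is a planted family of depth $k-\ell$ with last true label $\tau_k$, and $(X,\tau_k)$ is independent of $Y$. The other subtrees have independent uniform labels and are independent of $(Y,X,\tau_k)$.

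Let $\Pi_m$ be the first message of machine $m$. The index $v_m$ is uniform and independent of tree $m$ and of $\Pi_m$. Given $Y_m$, the $2^\ell$ subtrees of this tree are independent. Hence
\[
I(\Pi_m;X_m\mid Y_m,v_m)=2^{-\ell}\sum_vI(\Pi_m;X_{m,v}\mid Y_m)\le2B2^{-\ell}.
\]

Given $(Y,X,\tau_k)$, the messages are independent, and the distribution of $\Pi_m$ depends only on $(Y_m,v_m,X_m)$. Consider a second joint distribution, in which each $\Pi_m$ is instead drawn independently from its conditional distribution given $(Y_m,v_m)$. The Kullback--Leibler divergence of the first distribution from the second is the sum of the mutual informations above. By Pinsker's inequality, their total variation distance is at most $\sqrt{M'B2^{-\ell}}$.

We now define a $(Q-1)$-round protocol with input $X$. The machines use public randomness to draw $Y$ and the first messages from the second distribution, which does not require knowing $X$. Machine $m$ places $X_m$ below $v_m$. It then draws its other subtrees and its private randomness from their conditional distribution given $(Y_m,v_m,X_m,\Pi_m)$ in the original experiment, choosing arbitrarily if this condition has probability zero. The machines continue the original protocol from round 2.

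In the original experiment, given $(Y,X,\tau_k)$ and all first messages, these remaining variables are independent across machines and have exactly the distributions just used. The success probabilities of the two protocols therefore differ by at most the total variation distance above. \qed

\begin{lem}\label{lem:core}
Let $0<\kappa\le1$, and let $\cD$ be a set of at most $N$ records with $\|\vx_i\|_2\le R$.
\begin{enumerate}
\item[(a)] $\cD$ has a largest $\kappa$-flat subset, and $\core_\kappa(\cD)$ increases with $\cD$.
\item[(b)] Repeatedly deleting a record that violates flatness in the current set ends at $\core_\kappa(\cD)$ after at most $5dL/\kappa$ deletions.
\item[(c)] With $V_{-i}=V(\core_\kappa(\cD\setminus\{i\}))$,
\[
\sum_{i\in\cD}\min\{1,\Lambda^2\vx_i'V_{-i}^{-1}\vx_i\}\le10dL/\kappa+2\Lambda^2d .
\]
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.}
Enlarging a set decreases $\vx'V(\cdot)^{-1}\vx$. A union of flat sets is therefore flat, which gives (a). For the same reason, a member of the core never violates flatness in a set containing the core. The deletions thus end at the core. Each deletion multiplies the determinant by $1-\vx_i'V^{-1}\vx_i\le e^{-\kappa}$, where $V$ is the current matrix. The ratio of the initial to the final determinant is at most $(1+NR^4)^d\le e^{5dL}$, which proves (b).

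For (c), let $\cC'=\core_{\kappa/2}(\cD)$. By (b), the records outside $\cC'$ contribute at most $10dL/\kappa$. For $i\in\cC'$ we have $V(\cC'\setminus\{i\})\succeq\frac12V(\cC')$. Hence $\cC'\setminus\{i\}$ is $\kappa$-flat, and $V_{-i}\succeq\frac12V(\cC')$. Finally, $\sum_{i\in\cC'}\vx_i'V(\cC')^{-1}\vx_i\le d$. \qed

\begin{lem}\label{lem:moment}
Let $\mu\in\mathbb R$, $\epsilon\sim\mathcal N(0,1)$, $y=(\mu+\epsilon)_+$ and $\xi^\circ=\omega(y)\epsilon-\omega'(y)$. Then $E\xi^\circ=E(\xi^\circ\mid y>0)=0$ and $|\xi^\circ|\le\sqrt{\omega(y)}(|\epsilon|+2)$. If $\mu\ge-A$, then the density of $y$ given $y>0$ is at most $2A$, and
\[
E\{\omega(y)\mid y>0\}\ge\alpha,\qquad E\{(\xi^\circ)^2\mid y>0\}\le CL .
\]
\end{lem}

\noindent\textbf{Proof.}
The function $\epsilon\mapsto\omega((\mu+\epsilon)_+)$ is Lipschitz, so Gaussian integration by parts gives $E\xi^\circ=0$. Also, $\xi^\circ=0$ when $y=0$. The bound on $|\xi^\circ|$ follows from $\omega\le\sqrt\omega$ and $\omega'\le2\sqrt\omega$.

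Let $\phi$ be the standard normal density. The conditional density of $y$ is $\phi(y-\mu)/\Phi(\mu)$. It is at most $1$ if $\mu\ge0$, and at most $\phi(\mu)/\Phi(\mu)\le|\mu|+1\le2A$ if $-A\le\mu<0$. Thus $y\ge1/(4A)$ with conditional probability at least $1/2$, which gives the lower bound $\alpha$. Finally, $E(\epsilon^2\mid y>0)=1-\mu\phi(\mu)/\Phi(\mu)\le1+2A^2$. \qed

\begin{lem}\label{lem:exp}
In the setting of Lemma \ref{lem:moment}, let $Z=\frac12\omega(y)t^2-\xi^\circ t$. Put $A_1=A+2$, $t_0=24A_1^2$ and $\eta=1/(4t_0^2)$. Then, for all real $\mu$ and $t$,
\[
Ee^{-\eta Z}\le1-c\eta I_{\mu\ge-1}\min(1,t^2)+1/N .
\]
\end{lem}

\noindent\textbf{Proof.}
Let $\cG=\{|\epsilon|\le A\}$. By Lemma \ref{lem:moment}, $Z\ge-(|\epsilon|+2)^2/2$, so $e^{-\eta Z}\le e^{1+\epsilon^2/4}$. Moreover,
\begin{equation}\label{eq:tail}
2E(I_{\cG^c}\,e^{1+\epsilon^2/4})\le8e^{-A^2/4}=8R^{-4}\le1/N .
\end{equation}
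If $\mu<-A$, then $Z=0$ on $\cG$ and the claim follows. Assume that $\mu\ge-A$.

Suppose first that $|t|\le t_0$. On $\cG$ we have $|Z|\le t_0\sqrt{\omega(y)}\,|t|$ and $\eta|Z|\le1$, so
\[
e^{-\eta Z}\le1-\eta Z+\eta^2Z^2\le1-\eta Z+\tfrac14\eta\,\omega(y)t^2 .
\]
Off $\cG$, the last bound holds after adding $e^{-\eta Z}+\eta|Z|$. This is at most $2e^{1+\epsilon^2/4}$, because $\eta|Z|\le1+|\epsilon|$. Since $EZ=\frac12t^2E\omega(y)$, \eqref{eq:tail} gives
\[
Ee^{-\eta Z}\le1-\tfrac14\eta t^2E\omega(y)+1/N.
\]
If $\mu\ge-1$, then $E\omega(y)\ge\Phi(-2)$, and the claim follows.

Suppose now that $|t|>t_0$. Put $y_0=1/(6A_1)$ and $\gamma=\eta A_1^2\le1/4$. On $\cG$ we always have $Z\ge-A_1^2/2$. If in addition $y\ge y_0$, then $\sqrt{\omega(y)}\,|t|\ge4A_1$ and hence $Z\ge4A_1^2$. Thus, on $\cG$,
\[
e^{-\eta Z}\le1+\gamma I_{0<y<y_0}-2\gamma I_{y\ge y_0}.
\]
The right side is nonnegative everywhere. By Lemma \ref{lem:moment}, $\Pr(y<y_0\mid y>0)\le1/3$, so its expectation is at most $1-\gamma\Phi(\mu)$. Together with \eqref{eq:tail} and $\gamma\ge\eta$, this proves the claim. \qed

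\begin{lem}\label{lem:brier}
Let $F_\cA$ be computed from $n'$ independent records whose covariate distributions have average $\nu$. For fixed $\cA$ and $\vbeta$,
\[
\Pr\{F_\cA(\vbeta)\le F_\cA(\vbeta^*)\}\le\exp\bigl[-n'\nu(\cA\cap\{\mu<-1\}\cap\{\vx'\vbeta>0\})/144\bigr].
\]
\end{lem}

\noindent\textbf{Proof.}
Let $U_i$ be the contribution of record $i$ to $F_\cA(\vbeta)-F_\cA(\vbeta^*)$, and let $\delta(\vx)=I_{\vx\in\cA}\{\Phi(\vx'\vbeta)-\Phi(\mu(\vx))\}$. Then $E(U_i\mid\vx_i)=\delta(\vx_i)^2$ and $|U_i|\le2|\delta(\vx_i)|$. It follows that
\[
Ee^{-U_i/8}\le1-\tfrac18EU_i+\tfrac1{64}EU_i^2\le1-\tfrac1{16}E\delta(\vx_i)^2 .
\]
Hence $\Pr(\sum_iU_i\le0)\le\exp(-n'\int\delta^2d\nu/16)$. On the set in the statement, $\delta>\frac12-\Phi(-1)>\frac13$. \qed

\end{document}
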